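\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\newtheorem{mylemma}{Lemma}
\newtheorem{myCo}{Corollary}
\newtheorem{mytheorem}{Theorem}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\id}{\mathrm{id}}
\title{The exact power law and random walks on groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Let the letters of an alphabet generate a countable group, and let them be typed independently according to a distribution of finite entropy. We identify words with equal products. The total weight of an element is then the Green function of a random walk; let $p(r)$ be the $r$th largest of these weights. We prove that on every nonamenable group $p(r)$ has the order $1/r$, and that under a non-lattice condition $r\,p(r)\to1/h$, where $h$ is the asymptotic entropy of the walk. If the letters generate the group as a semigroup, the condition means that the Poisson boundary has type~$\mathrm{III}_1$. No hyperbolicity, symmetry or finiteness of the alphabet is needed. For a transient non-lattice walk on an arbitrary group, the same limit holds outside a set of ranks of logarithmic density zero, and this set cannot be removed in general. We verify the condition for all nondegenerate finite range walks on relatively hyperbolic groups whose boundary contains a nontrivial continuum of conical points, and for certain walks on higher rank lattices and direct products.
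\end{abstract}

{\it Key words:} Power law, Green function, Entropy, Renewal theorem, Poisson boundary, Nonamenable group.

\section{Introduction. The statement of the main theorem}
The Zipf law says that the frequency of a word is roughly inversely proportional to its rank. Its simplest explanation is the monkey model, in which letters are typed independently with probabilities $p_1,\ldots,p_n$. The power law for unequal probabilities was established by Conrad and Mitzenmacher~\cite{CM}. Bochkarev and Lerner~\cite{BL} expressed the constant in this law through an entropy. In its normalized form their result is as follows. Suppose that $\sum p_i=1$ and that some ratio $\ln p_i/\ln p_j$ is irrational. Give each word the product of the probabilities of its letters as its weight. Then the $r$th largest weight satisfies
\begin{equation}\label{eq:BL}
\lim_{r\to\infty} r\,p(r)=1/H,\qquad H=-\sum\nolimits_i p_i\ln p_i .
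\end{equation}

The proof in~\cite{BL} uses the explicit formula for the weight of a word, and so does the deduction of~(\ref{eq:BL}) from the classical renewal theorem. We ask whether the law survives when different words may have the same meaning. Letters may commute, cancel, or obey any other group relations. The weight of a meaning is then a sum over all its spellings, and as a rule there is no formula for it. We show that both the exponent and the form of the constant survive in great generality.

Throughout the paper $\Gamma$ is a countable group and $\mu$ is a probability measure on it. The support $S$ of $\mu$ (the alphabet) generates $\Gamma$ as a group, and
\[
H(\mu)=-\sum\nolimits_{s\in S}\mu(s)\ln\mu(s)<\infty .
\]
We call $\mu$ \textit{nondegenerate} if $S$ generates $\Gamma$ as a semigroup; this is assumed only where stated. Let $\Omega=S^{\mathbb N}$ carry the measure $\Pb=\mu^{\mathbb N}$ and the shift $\sigma$, and let $X_n=\omega_1\cdots\omega_n$, $X_0=\id$. The total weight of the spellings of $g$ is the Green function
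\[
G(g)=\sum_{n\ge0}\mu^{*n}(g)=\sum_{n\ge 0}\Pb(X_n=g).
\]
We assume that it is finite, i.e., that the walk is transient. This is automatic for nonamenable groups. List the elements of $\Gamma_+=\{g:G(g)>0\}$ as $g_1,g_2,\ldots$ so that $p(r)=G(g_r)$ does not increase; Lemma~\ref{lem:occ} shows that this is possible in all cases treated below. The part of $H$ will be played by the asymptotic (Avez) entropy
\[
h=\lim_{n\to\infty}H(\mu^{*n})/n .
\]

Some analog of the irrationality condition is needed. For the simple random walk on the free group of rank two, $G(g)=\frac32\,3^{-|g|}$, and $r\,p(r)$ has no limit. It is known (see Section~2) that the cost of the first letter of a long word,
\[
c(\omega)=\lim_{n\to\infty}\ln\frac{G(\omega_2\cdots\omega_n)}{G(\omega_1\omega_2\cdots\omega_n)},
\]
exists almost surely. We call the walk \textit{non-lattice} if every bounded measurable function $f$ on $\Omega\times\mathbb R$ that satisfies
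\begin{equation}\label{eq:inv}
f(\omega,u)=f(\sigma\omega,\,u-c(\omega))\quad\mbox{almost everywhere}
\end{equation}
is almost everywhere constant. For nondegenerate $\mu$ this says exactly that the Poisson boundary has Krieger type $\mathrm{III}_1$ (Lemma~\ref{lem:type}). Lemma~\ref{lem:incr} gives a sufficient condition in terms of $G$ alone.

\begin{mytheorem}[main]\label{th:main}
Let $\Gamma$ be nonamenable and $H(\mu)<\infty$. Then $h>0$, and there are $C_1,C_2>0$ such that
\begin{equation}\label{eq:order}
C_1/r\le p(r)\le C_2/r\quad\mbox{for all } r.
\end{equation}
If the walk is non-lattice, then
\begin{equation}\label{eq:exact}
\lim_{r\to\infty} r\,p(r)=1/h .
\end{equation}
In this case, for every bounded function $U$ on $\Gamma_+$ such that $U(X_n)$ converges almost surely,
\begin{equation}\label{eq:equi}
\lim_{R\to\infty}\frac1R\sum_{r=1}^R U(g_r)=\Ex\lim_{n\to\infty}U(X_n).
\end{equation}
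\end{mytheorem}

Formula~(\ref{eq:BL}) is the case when $S$ is a basis of a free group. Formula~(\ref{eq:equi}) implies that the uniform measures on the first $R$ elements of the list converge to the harmonic measure in the Martin compactification.

If the monkey also has a stop key of probability $p_0$, then it produces the element $g$ with probability $p_0\sum_n(1-p_0)^n\mu^{*n}(g)$. Let $p(r;p_0)$ be the $r$th largest of these probabilities.

\begin{myCo}\label{co:stop}
Let the walk in Theorem~\ref{th:main} be non-lattice. If $r\to\infty$ and $p_0\to0$ so that $p_0\ln r$ stays bounded, then
$p(r;p_0)\sim (p_0/h)\,r^{-1-p_0/h}$.
\end{myCo}

Without nonamenability the exact law remains true for almost all ranks.

\begin{mytheorem}[arbitrary groups]\label{th:all}
For a transient non-lattice walk with $H(\mu)<\infty$ on any countable group we have $h>0$ and, for every $\varepsilon>0$,
\begin{equation}\label{eq:dens}
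\sum_{r\le R:\ |r p(r)-1/h|>\varepsilon}\frac1r=o(\ln R).
\end{equation}
There is such a walk on a metabelian group for which $\limsup r\,p(r)=\infty$.
\end{mytheorem}

\begin{mytheorem}[non-lattice walks]\label{th:ex}
A nondegenerate measure $\mu$ of finite entropy defines a non-lattice walk in each of the following cases.

1. The support of $\mu$ is finite, $\Gamma$ is relatively hyperbolic, and its Bowditch boundary contains a nontrivial continuum consisting of conical points.

2. The group $\Gamma$ is a lattice in a connected noncompact simple Lie group $\mathcal G$ with finite center, and the Poisson boundary of $\mu$ is $\mathcal G/\mathcal P$ with the Lebesgue measure class, where $\mathcal P$ is a minimal parabolic subgroup.

3. $\Gamma=\Gamma_1\times\Gamma_2$ and $\mu=\mu_1\otimes\mu_2$, where both $\mu_i$ are nondegenerate and charge the identity, and $\mu_1$ defines a transient non-lattice walk.
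\end{mytheorem}

Item~1 covers the hyperbolic groups that are not virtually free. It also covers the fundamental groups of complete finite volume manifolds of pinched negative curvature and dimension at least three, because the complement of a countable set in a sphere of dimension at least two contains arcs. On all these groups (\ref{eq:exact}) holds for \textit{every} nondegenerate finite range walk. For cocompact lattices of any rank, measures as in item~2 arise from discretization of the Brownian motion~\cite{Fu,KaD}. In item~3 the group $\Gamma_2$ is arbitrary.

Let us compare these results with earlier ones, which are usually stated for the volume $N(z)=\#\{g:G(g)\ge e^{-z}\}$ of a ball in the Green metric. Formula~(\ref{eq:exact}) means that $N(z)\sim e^z/h$. For symmetric finite range walks on groups of exponential growth, Blach\`ere and Brofferio \cite[Proposition~2.3 and Remark~2.4]{BB} proved that $C^{-1}e^z\le N(z)\le Cz^3e^z$, with $z$ in place of $z^3$ for nonamenable groups. The speed of the walk in the Green metric equals $h$, see~\cite{BP,BHM}. The exact asymptotic results known to us rely on some form of negative curvature. Renewal theory for finite range walks on free groups appears in Ledrappier~\cite{Le}. Cantrell~\cite{Ca} proved that $N(z)\sim Ce^z$, with an unspecified constant, for symmetric finite range walks on hyperbolic groups with a non-arithmetic length spectrum. Counting theorems for cocycles of convergence groups are given in~\cite{BCZZ}. The Krieger type for finite range walks on hyperbolic groups was determined in~\cite{INO}.

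Our proof follows the outline of Feller's proof of the renewal theorem \cite[Chapter~XI]{Fe} and of its extension by Kesten~\cite{Ke}: one passes to a limit of shifted renewal measures and shows that it is uniform. Those theorems do not apply here, since $\ln G(X_n)$ has no usable additive structure and $c$ is only measurable. Instead we keep the occupation times random and take weak limits in $L^2(\Omega)$.

Section~2 restates the problem in terms of occupation times and proves~(\ref{eq:order}). Section~3 contains the renewal theorem and deduces the exact laws from it. In Section~4 we study the non-lattice condition, prove Theorem~\ref{th:ex}, and construct the example for Theorem~\ref{th:all}. Open questions are collected in the conclusion.

\section{Equivalent statements of the main theorem and the power order}
For $g\in\Gamma_+$ put $d(g)=-\ln G(g)$, so that $N(z)=\#\{g:d(g)\le z\}$. The inequalities $p(r)\ge e^{-z}$ and $N(z)\ge r$ are equivalent. Hence (\ref{eq:order}) means that $e^{-z}N(z)$ stays between two positive constants for large $z$, and (\ref{eq:exact}) means that $e^{-z}N(z)\to1/h$.

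Let $\varphi_*(v)=e^v$ for $v\le0$ and $\varphi_*(v)=0$ for $v>0$. Since $G(g)$ is the expected number of visits to $g$, for $U\ge0$ we have
\begin{equation}\label{eq:count}
e^{-z}\sum_{d(g)\le z}U(g)=\Ex\sum_{n\ge0}U(X_n)\,\varphi_*(d(X_n)-z).
\end{equation}
We therefore study the occupation times $L(I)=\#\{n\ge0:d(X_n)\in I\}$. Below $\|\cdot\|$ is the norm of $L^2(\Omega)$, and $C$ denotes various constants.

We use two classical facts. Let $\mathcal T$ be the tail $\sigma$-field of $(X_n)$. Modulo null sets it coincides with the $\sigma$-field of the Poisson boundary~\cite{De,KV}.

\smallskip
(A) \textit{Convergence to the Martin boundary}~\cite{Dy}. For $s\in S$, the ratio $G(s^{-1}X_n)/G(X_n)$ converges almost surely to $\Pb(\omega_1=s\mid\mathcal T)/\mu(s)$.

(B) \textit{Entropy theory}~\cite{De,KV}. The mutual information of $\omega_1$ and $\mathcal T$ equals $h$, and $-n^{-1}\ln\mu^{*n}(X_n)\to h$ almost surely.
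\smallskip

By (A), $c$ exists and equals $\ln\Pb(\omega_1=s\mid\mathcal T)-\ln\mu(s)$ on $\{\omega_1=s\}$. Both terms are integrable because $H(\mu)<\infty$, and $\Ex c=h$ by~(B). If $h=0$, then $\omega_1$ is independent of $\mathcal T$, so $c=0$ and every function of $u$ satisfies~(\ref{eq:inv}). Thus \textit{a non-lattice walk has $h>0$}.

Adding the letters of $x\in\Gamma_+$ one at a time, we see that the limit
\[
c(x,\omega)=\lim_{n\to\infty}\bigl(d(xX_n)-d(X_n)\bigr)
\]
exists almost surely, and that
\begin{equation}\label{eq:coc}
c(X_n,\sigma^n\omega)=\sum_{i=0}^{n-1}c(\sigma^i\omega),\qquad
\sum_{s\in S}\mu(s)\,\Ex\,c(s,\cdot)=h .
\end{equation}
The inequality $G(xy)\ge G(x)G(y)/G(\id)$ gives $c(x,\omega)\le d(x)+\ln G(\id)$. Also $d(X_n)\le-\ln\mu^{*n}(X_n)$. The ergodic theorem and (B) now yield the known relation~\cite{BHM}
\begin{equation}\label{eq:speed}
d(X_n)/n\to h\quad\mbox{almost surely.}
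\end{equation}

\begin{mylemma}\label{lem:occ}
1. If $\Gamma$ is nonamenable, then $\|L([z,z+1])\|\le C$ for all $z$, and $h>0$.

2. If $h>0$, then $N(z)<\infty$ and $\|L((-\infty,z])\|\le Cz$ for $z\ge1$.
\end{mylemma}
{\bf Proof.}\
1. Let $T$ be the transition operator of the walk on $\ell^2(\Gamma)$. By Kesten's amenability criterion, the operator $(I+T)/2$ has norm less than one. The identity $\sum_n((I+T)/2)^n=2\sum_nT^n$ holds entrywise. Hence the matrix $G(g^{-1}g')$ defines a bounded operator on $\ell^2(\Gamma)$; let $\kappa$ be its norm. In particular $G\in\ell^2(\Gamma)$, and the set $A=\{g:z\le d(g)\le z+1\}$ is finite. For $L=L([z,z+1])$ the Markov property gives
\[
\Ex L^2\le2\sum_{g,g'\in A}G(g)G(g^{-1}g')\le2e^{-z}\kappa|A|\le2e\kappa\sum_{g\in A}G(g)=2e\kappa\,\Ex L .
\]
Therefore $\|L\|\le2e\kappa$. Since $d\ge d(\id)$, we get $\Ex L((-\infty,z])=O(z)$. If $h$ were zero, (\ref{eq:speed}) would give $L((-\infty,z])/z\to\infty$ almost surely, contrary to Fatou's lemma.

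2. By (B), choose $n_0$ such that, with probability at least $3/4$, we have $\mu^{*n}(X_n)\le e^{-hn/2}$ for all $n\ge n_0$. Let $A$ be finite. From any starting point, the probability of visiting $A$ at some time $n\ge n_1\ge n_0$ is at most $1/4+|A|\sum_{n\ge n_1}e^{-hn/2}$. This is at most $1/2$ for some $n_1\le C\ln(2+|A|)$. By the strong Markov property, the number of visits to $A$ exceeds $jn_1$ with probability at most $2^{-j}$. So its $L^2$ norm is at most $C\ln(2+|A|)$.

If $A\subset\{d\le z\}$, we obtain $|A|e^{-z}\le C\ln(2+|A|)$, whence $\ln(2+|A|)\le Cz$. Thus $\{d\le z\}$ is finite, and we may take it for $A$.
\quad$\square$

\medskip
The next lemma says that the total flow through each level of $G$ equals one. The flow is generated by adding letters on the \textit{left}, and this is what will connect it with $c$. Put $a_s=-\ln\mu(s)$, $\Psi(v)=\min\{1,\max\{0,1-v\}\}$, and
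\begin{equation}\label{eq:J}
J_s(z)=\sum_{g\in\Gamma_+}G(g)\bigl[\Psi(d(g)-z)-\Psi(d(sg)-z)\bigr].
\end{equation}

\begin{mylemma}\label{lem:flow}
Let $h>0$ and $z\ge0$. Then $\sum_s\mu(s)J_s(z)=1$. The terms of~(\ref{eq:J}) with $d(g)\le z-a_s$ vanish. For $M\ge1$, the terms with $d(g)\ge z+M$ are nonpositive, and the modulus of their sum is at most $e^{-z-M}N(z+1)$.
\end{mylemma}
{\bf Proof.}\
Multiply the identity $G(g)=\delta_{\id}(g)+\sum_s\mu(s)G(s^{-1}g)$ by the finitely supported function $\Psi(d(g)-z)$ and sum over $g\in\Gamma_+$. Since $d(\id)\le0$, this gives the first assertion. The second follows from $d(sg)\le d(g)+a_s$. If $d(g)\ge z+M$, the term equals $-G(g)\Psi(d(sg)-z)$. Its modulus is at most $e^{-z-M}$, and it is nonzero for at most $N(z+1)$ elements~$g$.
\quad$\square$

\medskip
We can now prove~(\ref{eq:order}). Let $\Gamma$ be nonamenable. By~(\ref{eq:count}) and Lemma~\ref{lem:occ},
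\[
e^{-z}N(z)\le\sum_{j\ge0}e^{-j}\,\Ex L([z-j-1,z-j])\le C .
\]
By Lemma~\ref{lem:flow}, $J_s(z)\le\Ex L([z-a_s,z+1])\le C(1+a_s)$. Since $\sum\mu(s)a_s<\infty$, there is an $M$, independent of $z$, such that the letters with $a_s>M$ contribute at most $1/2$ to $\sum\mu(s)J_s(z)$. Consequently
\[
1/2\le\Ex L([z-M,z+1])\le e^{M-z}N(z+1),
\]
which is the required lower bound.

\section{The proof of a renewal theorem for the Green function}
To treat Theorems~\ref{th:main} and~\ref{th:all} together, we allow averaging over the level $z$. Let $\pi_k$ be probability measures on $[0,\infty)$ such that $\pi_k([0,M])\to0$ for each $M$. Define random measures $\Lambda_k$ on $\mathbb R$ by
\[
\Lambda_k(\varphi)=\int\sum_{n\ge0}\varphi(d(X_n)-z)\,\pi_k(dz).
\]

\begin{mytheorem}[on renewal]\label{th:ren}
Let the walk be non-lattice, and let
\begin{equation}\label{eq:U}
\sup_k\,\sup_{t\le M}\|\Lambda_k([t,t+1])\|<\infty\quad\mbox{for each }M .
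\end{equation}
Then $\Lambda_k(\varphi)$ converges weakly in $L^2(\Omega)$ to the constant $h^{-1}\int\varphi(v)\,dv$, both for $\varphi\in C_c(\mathbb R)$ and for $\varphi=\varphi_*$.
\end{mytheorem}

We first note a consequence of~(\ref{eq:U}). If uniformly bounded random variables $\varepsilon_n\ge0$ tend to zero almost surely, and $\varphi$ is as in the theorem, then
\begin{equation}\label{eq:pert}
\Ex\int\sum_n\varepsilon_n\,|\varphi(d(X_n)-z)|\,\pi_k(dz)\to0\quad\mbox{as }k\to\infty .
\end{equation}
Indeed, each term tends to zero because $\pi_k$ escapes to infinity. The terms with $n>n_0$ contribute at most $\|\sup_{n>n_0}\varepsilon_n\|\cdot\|\Lambda_k(|\varphi|)\|$, which is uniformly small for large $n_0$.

\subsection{The limit measure is uniform}
By~(\ref{eq:U}), $\|\Lambda_k(\varphi)\|\le C_M\sup|\varphi|$ when $\varphi$ is supported in $[-M,M]$. By a diagonal argument, every subsequence has a further subsequence along which $\Lambda_k(\varphi)$ converges weakly to some $\Lambda(\varphi)\in L^2(\Omega)$ for all $\varphi\in C_c(\mathbb R)$. We work along such a subsequence.

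Fix a Lipschitz function $\psi\in C_c(\mathbb R)$, and put
\[
f_k(\cdot,u)=\Lambda_k(\psi(\cdot-u)),\qquad f(\cdot,u)=\Lambda(\psi(\cdot-u)).
\]
The map $u\mapsto f(\cdot,u)\in L^2(\Omega)$ is locally Lipschitz, so $f$ has a jointly measurable version. For every $M$ the sequence $f_k$ is bounded in $L^2(\Omega\times[-M,M])$. It converges weakly to $f$ there, as one sees by testing against products of a function of $\omega$ and a function of $u$.

Let $\tau(\omega,u)=(\sigma\omega,u-c(\omega))$. By the definition of $c$,
\[
f_k(\tau(\omega,u))=\int\sum_{n\ge1}\psi\bigl(d(X_n)+\delta_n-z-u\bigr)\,\pi_k(dz),
\]
where $\delta_n=d(\omega_2\cdots\omega_n)+c(\omega)-d(X_n)\to0$ almost surely. Given $\varepsilon\in(0,1)$, choose $n_0$ so that, with probability at least $1-\varepsilon$, we have $|\delta_n|\le\varepsilon$ for all $n>n_0$. Consider $f_k\circ\tau-f_k$ on this event, for $|u|\le M$. The terms with $n\le n_0$ tend to zero as $k\to\infty$. The remaining ones contribute at most $\varepsilon\,\mathrm{Lip}(\psi)\Lambda_k(I)$, where the bounded interval $I$ depends only on $\psi$ and $M$. Since $\Ex\Lambda_k(I)$ is bounded, $f_k\circ\tau-f_k\to0$ in measure on $\Omega\times[-M,M]$.

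The map $\tau$ preserves the product of $\Pb$ and the Lebesgue measure. It sends $D_M=\{|c|\le M\}\times[-M,M]$ into $\Omega\times[-2M,2M]$. Hence composition with $\tau$ is a bounded operator from $L^2(\Omega\times[-2M,2M])$ to $L^2(D_M)$, and $f_k\circ\tau-f_k$ converges weakly in $L^2(D_M)$ to $f\circ\tau-f$. A bounded sequence in $L^2(D_M)$ that tends to zero in measure also tends to zero weakly. As $M$ is arbitrary, $f\circ\tau=f$ almost everywhere.

Apply the non-lattice condition to $\arctan f$. It shows that $f$ is constant. By continuity in $u$, the variable $\Lambda(\psi(\cdot-u))$ equals this constant for every $u$. Approximating by Lipschitz functions, we see that $\Lambda$ is a nonrandom, positive, translation invariant functional on $C_c(\mathbb R)$. Thus, for some $\alpha\ge0$,
\begin{equation}\label{eq:alpha}
\Lambda(\varphi)=\alpha\int\varphi(v)\,dv .
\end{equation}

\subsection{Calculation of the constant}
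Fix $s\in S$ and $M\ge\max\{1,a_s\}$. Choose $\chi\in C_c(\mathbb R)$ with $0\le\chi\le1$ and $\chi=1$ on $[-M,M]$. For $b\in\mathbb R$ put
\[
\phi_b(v)=\chi(v)\bigl(\Psi(v)-\Psi(v+b)\bigr).
\]
Then
\begin{equation}\label{eq:lip}
|\phi_b-\phi_{b'}|\le\min\{1,|b-b'|\}\,\chi .
\end{equation}
Let $b_n=d(sX_n)-d(X_n)$. By Lemma~\ref{lem:flow},
\[
\Bigl|J_s(z)-\Ex\sum_n\phi_{b_n}(d(X_n)-z)\Bigr|\le e^{-z-M}N(z+1).
\]
By~(\ref{eq:count}) and~(\ref{eq:U}),
\begin{equation}\label{eq:Nbd}
\int e^{-z-1}N(z+1)\,\pi_k(dz)=\Ex\Lambda_k(\varphi_*(\cdot-1))\le C .
\end{equation}
The variables $b_n$ converge almost surely to $b=c(s,\omega)$. So (\ref{eq:pert}) and~(\ref{eq:lip}) give
\[
\limsup_{k\to\infty}\Bigl|\int J_s\,d\pi_k-\Ex\Lambda_k(\phi_b)\Bigr|\le Ce^{-M},
\]
with $C$ independent of $M$.

For a random variable $b'$ with finitely many values, weak convergence and~(\ref{eq:alpha}) give $\Ex\Lambda_k(\phi_{b'})\to\alpha\,\Ex\int\phi_{b'}$. By~(\ref{eq:lip}) and the Cauchy--Schwarz inequality, replacing $b'$ with $b$ changes the left side by at most $\|\min\{1,|b-b'|\}\|\cdot\|\Lambda_k(\chi)\|$. This can be made small uniformly in $k$, so $\Ex\Lambda_k(\phi_b)\to\alpha\,\Ex\int\phi_b$.

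The function $\Psi(v)-\Psi(v+b)$ has constant sign, and its integral is $b$. Hence $|\int\phi_b|\le|b|$ and $\int\phi_b\to b$ as $M\to\infty$. Since $b$ is integrable,
\[
\lim_{k\to\infty}\int J_s\,d\pi_k=\alpha\,\Ex\,c(s,\cdot).
\]
By Lemma~\ref{lem:flow}, (\ref{eq:U}) and~(\ref{eq:Nbd}), we have $\int|J_s|\,d\pi_k\le C(1+a_s)$. As $H(\mu)<\infty$, we may sum over $s$ by dominated convergence. Lemma~\ref{lem:flow} and~(\ref{eq:coc}) yield
\[
1=\lim_{k\to\infty}\sum_s\mu(s)\int J_s\,d\pi_k=\alpha\sum_s\mu(s)\,\Ex\,c(s,\cdot)=\alpha h .
\]
The limit does not depend on the subsequence, so Theorem~\ref{th:ren} holds for $\varphi\in C_c(\mathbb R)$.

For $\varphi_*$ it suffices to test against nonnegative random variables. The part of $\varphi_*$ on $(-\infty,-M)$ contributes $O(e^{-M})$ by~(\ref{eq:U}). The rest lies between two functions from $C_c(\mathbb R)$ with arbitrarily close integrals. Theorem~\ref{th:ren} is proved.
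\quad$\square$

\subsection{Deduction of the exact laws}
{\bf Completion of the proof of Theorem~\ref{th:main}.}\
Let $\pi_k$ be the point mass at $z_k$, where $z_k\to\infty$ is arbitrary. Condition~(\ref{eq:U}) is item~1 of Lemma~\ref{lem:occ}. We may assume that $U\ge0$. By~(\ref{eq:pert}), replacing $U(X_n)$ in~(\ref{eq:count}) with its limit $U_\infty$ causes an error $o(1)$. Theorem~\ref{th:ren} then gives
\[
\lim_{z\to\infty}e^{-z}\sum_{r\le N(z)}U(g_r)=h^{-1}\,\Ex U_\infty .
\]
For $U=1$ this is~(\ref{eq:exact}). Taking $z=\ln(hR)$, so that $N(z)\sim R$, we get~(\ref{eq:equi}).
\quad$\square$

\medskip\noindent
{\bf Proof of Corollary~\ref{co:stop}.}\
We may assume that $p_0\ln r\to t$. Put $\lambda=e^{-t/h}$ and $G_0=\sum_n(1-p_0)^n\mu^{*n}\le G$. Let $z=\ln r+\beta$ with $\beta$ fixed. Then
\[
e^{-z}\sum_{d(g)\le z}\Bigl|\frac{G_0(g)}{G(g)}-\lambda\Bigr|\le\Ex\sum_n|(1-p_0)^n-\lambda|\,\varphi_*(d(X_n)-z).
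\]
The terms with $d(X_n)<z-M$ contribute $O(e^{-M})$. By~(\ref{eq:speed}), the supremum of $|(1-p_0)^n-\lambda|$ over all $n$ with $z-M\le d(X_n)\le z$ tends to zero almost surely. By Lemma~\ref{lem:occ} and the Cauchy--Schwarz inequality, the right side therefore tends to zero.

So $G_0(g)=(\lambda+o(1))G(g)$ for all but $o(e^z)$ elements with $d(g)\le z$. All elements with $d(g)>z$ have $G_0(g)<e^{-z}$. Hence $\#\{g:G_0(g)\ge e^{-z}\}\sim\lambda e^z/h$. Taking $\beta$ on either side of $\ln(h/\lambda)$, we get $r\,p(r;p_0)/p_0\to\lambda/h$.
\quad$\square$

\medskip\noindent
{\bf Proof of formula~(\ref{eq:dens}).}\
Suppose that the set $E=\{z\ge0:e^{-z}N(z)\ge1/h+\varepsilon\}$ has positive upper density. Choose $\delta>0$ and $Z_k\to\infty$ such that $E\cap[0,Z_k]$ has measure at least $\delta Z_k$, and let $\pi_k$ be uniform on this set. For $t\le M$,
\[
\Lambda_k([t,t+1])\le\frac{L((-\infty,Z_k+M+1])}{\delta Z_k},
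\]
so (\ref{eq:U}) follows from item~2 of Lemma~\ref{lem:occ}. Theorem~\ref{th:ren} gives
\[
\int e^{-z}N(z)\,\pi_k(dz)=\Ex\Lambda_k(\varphi_*)\to1/h,
\]
which is a contradiction. Deviations below $1/h$ are treated in the same way. Thus, for every $\varepsilon>0$, the set of $z$ with $|e^{-z}N(z)-1/h|\ge\varepsilon$ has density zero.

If $r\,p(r)>\beta=1/h+\varepsilon$, then $e^{-z}N(z)\ge\beta r/(r+1)$ whenever $r\le\beta e^z<r+1$. If $r\,p(r)<\beta=1/h-\varepsilon$, then $e^{-z}N(z)<\beta$ whenever $r-1<\beta e^z\le r$. In each case the large exceptional ranks give disjoint intervals of exceptional levels, of lengths asymptotic to $1/r$. This proves~(\ref{eq:dens}).
\quad$\square$

\section{The non-lattice condition}
\subsection{Two criteria}
Let $\mu$ be nondegenerate, and let $(B,\nu)$ be its Poisson boundary. Put $\beta(g,\xi)=\ln\frac{dg\nu}{d\nu}(g\xi)$. The boundary has type $\mathrm{III}_1$ when the Maharam action $g(\xi,u)=(g\xi,u+\beta(g,\xi))$ on $B\times\mathbb R$ is ergodic.

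\begin{mylemma}\label{lem:type}
A nondegenerate walk is non-lattice if and only if its Poisson boundary has type $\mathrm{III}_1$.
\end{mylemma}
{\bf Proof.}\
Let $\xi(\omega)$ be the boundary point of the path. Then $\xi(\omega)=\omega_1\xi(\sigma\omega)$, and $c(\omega)=\beta(\omega_1,\xi(\sigma\omega))$ by~(A). So a function $F(\xi(\omega),u)$ satisfies~(\ref{eq:inv}) exactly when $F$ is invariant under the Maharam action. It remains to see that every solution has this form. Iterating~(\ref{eq:inv}), we get
\begin{equation}\label{eq:iter}
f(\omega,u)=f(\sigma^n\omega,\,u-c(X_n,\sigma^n\omega)).
\end{equation}
The right side depends only on $u$ and $X_n,X_{n+1},\ldots$ Hence $f(\cdot,u)$ is $\mathcal T$-measurable for almost every $u$.
\quad$\square$

\medskip\noindent
{\bf Proof of items 2 and 3 of Theorem~\ref{th:ex}.}\
In item~2, $B\times\mathbb R$ is the homogeneous space $\mathcal G/\mathcal P_0$, where $\mathcal P_0$ is the kernel of the modular function of $\mathcal P$. This closed subgroup contains the unipotent radical of $\mathcal P$, so it is noncompact. By Moore's theorem \cite[Theorem~2.2.6]{Zi}, $\Gamma$ is ergodic on the quotient of $\mathcal G$ by any closed noncompact subgroup.

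In item~3, the Poisson boundary is the product $B_1\times B_2$ of the boundaries of the factors (see, for example,~\cite{BS}). Invariance under $\Gamma_1$ forces a function $F(\xi_1,\xi_2,u)$ to depend on $\xi_2$ only. Invariance under $\Gamma_2$, which is ergodic on $B_2$, then makes it constant.
\quad$\square$

\medskip
In the classical model, inserting the $i$th letter into a word changes $d$ by $-\ln p_i$. This suggests the following definition. Let $(Y_m)$ be an independent copy of $(X_n)$. Call $a\in\mathbb R$ an \textit{increment} if there are $x,x'\in\Gamma_+$ such that, for every $\varepsilon>0$,
\[
\limsup_{n\to\infty}\,\limsup_{m\to\infty}\,\Pb\bigl(|d(X_nx'Y_m)-d(X_nxY_m)-a|\le\varepsilon\bigr)>0 .
\]

\begin{mylemma}\label{lem:incr}
If the increments generate a dense subgroup of $\mathbb R$, then the walk is non-lattice.
\end{mylemma}
{\bf Proof.}\
Let $f$ be a bounded solution of~(\ref{eq:inv}). After convolution in $u$ with a smooth approximate identity, we may assume that $f$ is $\lambda$-Lipschitz in $u$ and that, for almost every $\omega$, (\ref{eq:inv}) holds for all $u$. Let $a$ be an increment. The variable $D=\sup_u|f(\omega,u+a)-f(\omega,u)|$ is shift invariant, hence almost surely constant.

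Fix spellings of $x$ and $x'$. Let $\omega^{(n)}$ and $\tilde\omega^{(n)}$ be obtained by inserting them into $\omega$ after the $n$th letter. The laws of these sequences have densities with respect to $\Pb$ that are bounded uniformly in $n$. Approximating $f(\cdot,u)$ in $L^1$ by functions of finitely many letters, we see that $f(\omega^{(n)},u)$ and $f(\tilde\omega^{(n)},u)$ tend to $f(\omega,u)$ in probability. By the Lipschitz property, this holds in the supremum norm over any bounded interval of $u$.

Realize $(Y_m)$ by the letters of $\sigma^n\omega$. As $m\to\infty$, the difference $d(X_nx'Y_m)-d(X_nxY_m)$ tends to $\Delta_n=c(X_nx',\sigma^n\omega)-c(X_nx,\sigma^n\omega)$. By~(\ref{eq:iter}),
\[
f(\tilde\omega^{(n)},u+\Delta_n)=f(\omega^{(n)},u).
\]
Given $\varepsilon>0$, there is $\delta>0$ such that $\Pb(|\Delta_n-a|\le\varepsilon)\ge\delta$ for infinitely many $n$. It follows that, for every $M$,
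\[
\Pb\Bigl(\sup_{|u|\le M}|f(\omega,u+a)-f(\omega,u)|\le(\lambda+1)\varepsilon\Bigr)\ge\delta .
\]
Letting $M\to\infty$, we get $D\le(\lambda+1)\varepsilon$, and so $D=0$. Countably many increments suffice to generate a dense subgroup. Hence $f$ does not depend on $u$. It is then shift invariant, and therefore constant.
\quad$\square$

\medskip
In particular, the irrationality condition in~(\ref{eq:BL}) implies the non-lattice condition.

\subsection{Relatively hyperbolic groups}
We prove item~1 of Theorem~\ref{th:ex}. The use of connectedness to exclude a lattice follows an idea applied to hyperbolic groups in~\cite{GMM}.

Let $Z$ be the Bowditch boundary, $Z_c$ the set of its conical points, and $\overline\Gamma=\Gamma\cup Z$. Since $Z$ is infinite, $\Gamma$ is nonamenable and acts minimally on $Z$. Write
\[
G(x,y)=G(x^{-1}y),\qquad K(w,y)=\frac{G(w,y)}{G(\id,y)},\qquad \check K(w,x)=\frac{G(x,w)}{G(x,\id)} .
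\]
Here $K$ and $\check K$ are the Martin kernels of $\mu$ and of the reflected measure $\check\mu(g)=\mu(g^{-1})$. They are bounded for each fixed $w$. We use two results of Gekhtman, Gerasimov, Potyagailo and Yang \cite[Theorems~1.2 and~1.3 of the arXiv version]{GGPY}, combined, as in that paper, with the continuous map from the Floyd compactification onto $\overline\Gamma$.

\smallskip
(C) The identity of $\Gamma$ extends to a continuous map from the Martin compactification onto $\overline\Gamma$, and each conical point has one preimage. Hence $K(w,\cdot)$ and $\check K(w,\cdot)$ extend continuously to $\Gamma\cup Z_c$.

(D) For disjoint closed sets $V,V'\subset\overline\Gamma$ and $\varepsilon>0$, there is a finite set $F\subset\Gamma$ such that, for all $x\in V\cap\Gamma$ and $y\in V'\cap\Gamma$, the paths from $x$ to $y$ that avoid $F$ contribute at most $\varepsilon G(x,y)$ to $G(x,y)$.
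\smallskip

Consider the Na\"\i m kernel $\Theta(x,y)=G(x,y)/(G(x,\id)G(\id,y))$. The matrix $(G(v,w))_{v,w\in F}$ has an inverse $W$, namely the identity minus the matrix of first returns to $F$. Decomposing paths at their first visit to $F$, we find that those which meet $F$ have total weight $\sum_{v,w\in F}G(x,v)W(v,w)G(w,y)$. So, for $x,y$ as in~(D),
\[
(1-\varepsilon)\Theta(x,y)\le\sum_{v,w\in F}\check K(v,x)W(v,w)K(w,y)\le\Theta(x,y).
\]
Thus $\Theta$ is bounded on such pairs and is a uniform limit of the middle sums. By~(C), it extends continuously to all pairs of distinct points of $\Gamma\cup Z_c$. Considering the paths through a single point $w$, we also get
\begin{equation}\label{eq:low}
\Theta(x,y)\ge\check K(w,x)K(w,y)/G(\id).
\end{equation}
In particular, $\Theta\ge1/G(\id)$.

We claim that, for $\xi\in Z_c$,
\begin{equation}\label{eq:blow}
\Theta(\xi,\eta)\to\infty\quad\mbox{as }\eta\to\xi,\ \ \eta\in Z_c\setminus\{\xi\}.
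\end{equation}
Since $\xi$ is conical, there are $w_n\in\Gamma$ such that $w_n^{-1}$ and $w_n^{-1}\xi$ converge to distinct points of $Z$. The definitions give
\[
K(w,\xi)^{-1}=G(w)\,\Theta(w^{-1},w^{-1}\xi),\qquad
\check K(w,\xi)^{-1}=G(w^{-1})\,\Theta(w^{-1}\xi,w^{-1}).
\]
Along $w_n$ the values of $\Theta$ here stay bounded, while $G(w_n^{\pm1})\to0$. Hence $\check K(w_n,\xi)K(w_n,\xi)\to\infty$. Now (\ref{eq:blow}) follows from~(\ref{eq:low}) and the continuity of each $K(w_n,\cdot)$ at $\xi$.

For $g\in\Gamma$ we have $d(X_ngY_m)-d(X_nY_m)=b_g(X_n^{-1},Y_m)$, where
\[
b_g(x,y)=\ln\Theta(x,y)-\ln\Theta(x,gy)-\ln K(g^{-1},y).
\]
By (C), $Y_m$ converges almost surely to a point of $Z$. The support of the limit law is closed and $\Gamma$-invariant, so it is all of $Z$. The same applies to the $\check\mu$-walk, whose law at time $n$ is that of $X_n^{-1}$. By independence and continuity, $b_g(\xi,\eta)$ is an increment whenever $\xi,\eta\in Z_c$ and $\xi\notin\{\eta,g\eta\}$.

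Suppose that the increments lie in a discrete subgroup of $\mathbb R$. Inside the given continuum choose a proper nontrivial subcontinuum $Q$ and a point $\eta\notin Q$. Since $Q$ is not open in the given continuum, some $\xi\in Q$ lies in the closure of $Z\setminus Q$. By minimality there are $\gamma_j\in\Gamma$ such that $\gamma_j\eta\notin Q$ and $\gamma_j\eta\to\xi$. Each function $b_{\gamma_j}(\cdot,\eta)$ is continuous on $Q$ and takes values in a discrete set, so it is constant on $Q$. For $\xi'\in Q\setminus\{\xi\}$ this gives
\[
\frac{\Theta(\xi,\gamma_j\eta)}{\Theta(\xi',\gamma_j\eta)}=\frac{\Theta(\xi,\eta)}{\Theta(\xi',\eta)} .
\]
On the left, the denominator tends to $\Theta(\xi',\xi)<\infty$, and the numerator tends to infinity by~(\ref{eq:blow}). This contradiction and Lemma~\ref{lem:incr} complete the proof of Theorem~\ref{th:ex}.
\quad$\square$

\subsection{A non-lattice walk without the power order}
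It remains to construct the example in Theorem~\ref{th:all}. The idea is to add rare letters that erase a long stretch of the text.

Let $A=\bigoplus_{k\ge1}\mathbb Z/3\mathbb Z$ with basis $e_1,e_2,\ldots$, and let $A_k$ be the span of $e_1,\ldots,e_k$, with $A_0=0$. An element of the metabelian group $A\wr\mathbb Z$ is a finitely supported configuration of lamps $\mathbb Z\to A$ together with a position in $\mathbb Z$. A step has type $k\ge1$ with probability $q_k=7\cdot8^{-k}$. A step of type $k$ made at the site $j$ does three things:
\begin{itemize}
\item it adds $e_k$ or $-e_k$ to the lamp at $j$, with probabilities $\frac{k+2}{2k+2}$ and $\frac{k}{2k+2}$;
\item it adds independent uniform elements of $A_{k-1}$ (the noise) to all lamps within distance $4^k$ of $j$;
\item it moves the position to $j+1$.
\end{itemize}
Let $\Gamma$ be the group generated by the steps. The entropy is finite because $\sum q_kk4^k<\infty$. The position at time $n$ is $n$, so the walk is transient and $G(g)=\Pb(X_n=g)$ for every $g$ with position $n$.

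\textit{The sequence $r\,p(r)$ is unbounded.} Let $k\ge3$, $\ell=4^k$ and $0\le j<n\le\ell/2$. Consider the event that the step at $j$ has type $k$ and sign plus, while the others among the first $n$ steps have smaller types. Its probability is at least $\frac12q_k(1-\frac\ell2\,8^{1-k})\ge q_k/4$. On this event the other steps add only elements of $A_{k-1}$, and only at sites of $[j-\ell,j+\ell]$. So, conditionally on it, the configuration is $e_k$ at $j$ plus a uniform $A_{k-1}$-valued configuration on this interval.

We obtain $V=|A_{k-1}|^{2\ell+1}$ elements with $G\ge q_k/(4V)$. There are at least $\ell^2/8$ pairs $(j,n)$, and they give disjoint sets of elements. Hence, for $r=V\ell^2/8$,
\[
r\,p(r)\ge q_k\ell^2/32=7\cdot2^k/32\to\infty .
\]

\textit{The walk is non-lattice.} Take $k$ so large that $\sum_{i>k}(2\cdot4^i+1)q_i\le1/2$. Let $s$ and $s'$ be the steps of type $k$ with zero noise and signs plus and minus. Consider $t=n+1+m$ steps. Let $E_0$ be the event that no step of any type $i>k$ is made within distance $4^i$ of the site $n$. Let $E\subset E_0$ be the event that, in addition, the step at $n$ has type $k$.

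Given the types of all steps, the coordinates of all lamps are independent. The $e_k$-coordinate at $n$ is uniform outside $E_0$ and zero on $E_0\setminus E$. On $E$ it equals $\pm1$ with the probabilities above. Suppose that it equals $1$ for a possible value $g$ of $X_t$, and let $g'$ be obtained by changing it to $-1$. Then
\[
\frac{G(g')}{G(g)}=1-\frac{2\rho(g)}{k+2},\qquad\mbox{where }\rho(g)=\Pb(E\mid X_t=g).
\]
Put $\delta=\mu(s)/4$. We have $\Pb(E,\ \rho(X_t)<\delta)\le\delta$ and $\Pb(E\mid\omega_{n+1}=s)\ge1/2$. So, given $\omega_{n+1}=s$, with probability at least $1/4$ the event $E$ occurs and $\rho(X_t)\ge\delta$. In that case $g=X_nsY_m$ has $g'=X_ns'Y_m$. Thus, for all $n$ and $m$,
\[
d(X_ns'Y_m)-d(X_nsY_m)\in\Bigl[\frac{2\delta}{k+2},\,\frac2k\Bigr]
\]
with probability at least $1/4$. By compactness this interval contains an increment. Since $k$ is arbitrarily large, there are arbitrarily small positive increments, and Lemma~\ref{lem:incr} applies. Theorem~\ref{th:all} is proved.
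\quad$\square$

\section{Conclusion}
The exact Zipf law with the reciprocal entropy as its constant does not depend on the multiplicativity of word probabilities. It holds for every non-lattice walk of finite entropy on a nonamenable group. The constant comes from the unit flow through the levels of the Green function. Nonamenability is used only to prevent the walk from lingering near one level, and without it the law can fail only on ranks of logarithmic density zero.

Several questions remain. We have shown that the non-lattice condition is sufficient and cannot be omitted, but we do not claim that it is necessary. It would be interesting to verify it for typical finite range walks on mapping class groups and on higher rank lattices. The example of Section~4.3 has an infinite alphabet, and we do not know whether $h>0$ implies~(\ref{eq:order}) when the alphabet is finite. Finally, Corollary~\ref{co:stop} concerns a small stop probability. For a fixed $p_0$, the exact asymptotics on a general group is not addressed by our method.

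\end{document}
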